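# The Price of Quadratic Termination: Sharp Nonconvex Complexity of Conjugate Gradient Methods with Wolfe Line Searches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng and Zhang (2009) made a three-term HS method globally convergent by a truncation that preserves its finite termination on quadratics. We determine the best worst-case complexity compatible with this property. Consider deterministic descent methods that perform one line search per iteration, build directions from data at accepted points, and minimize every strictly convex quadratic of $n$ variables in $n$ exact line searches. Fix the initial optimality gap and the Lipschitz constants of the first $p$ derivatives. We prove that, in sufficiently high dimension and for the worst strong Wolfe steps, every such method needs $\Omega(\varepsilon^{-2(p+1)/p})$ iterations to reach $\|\nabla f\|\le\varepsilon$ on some nonconvex function. This is $\varepsilon^{-4}$ for Lipschitz gradients and $\varepsilon^{-3}$ for Lipschitz Hessians, against $\varepsilon^{-2}$ for steepest descent. For dimension-independent formulas of memory $m$, one function of $m+2$ variables defeats all formulas at a given accuracy. A new truncated three-term HS method attains the bound for every $p$, with Wolfe or Armijo line search and without bounded level sets. With global line minimization, the optimal complexity of the methods whose directions ignore function values is $\exp(\Theta(\varepsilon^{-2}))$.

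## 1. Introduction

We are concerned with the problem

$$\min f(x),\quad x\in R^n, \tag{1.1}$$

where $f$ is smooth and bounded below, but need not be convex. A line search method generates

$$x_{k+1}=x_k+\alpha_kd_k,\quad k=0,1,\ldots. \tag{1.2}$$

We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=\alpha_kd_k$, and $y_k=g_{k+1}-g_k$. All vector norms are Euclidean. Conjugate gradient methods take $d_0=-g_0$ and $d_k=-g_k+\beta_kd_{k-1}$. The Hestenes–Stiefel (HS) and Fletcher–Reeves (FR) parameters [1, 2] are

$$\beta_k^{\rm HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2}. \tag{1.3}$$

Given $0<\delta<1/2$ and $\delta<\sigma<1$, a strong Wolfe step satisfies

$$f_{k+1}\le f_k+\delta g_k^Ts_k, \tag{1.4}$$

$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k. \tag{1.5}$$

A Wolfe step satisfies (1.4) and $g_{k+1}^Td_k\ge\sigma g_k^Td_k$. The Armijo step is the first of $\bar\alpha,\bar\alpha\rho,\bar\alpha\rho^2,\ldots$ that satisfies (1.4), where $\bar\alpha>0$ and $0<\rho<1$.

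The design principle behind conjugate gradient and quasi-Newton methods is *quadratic termination*: with exact line searches, a strictly convex quadratic is minimized in at most $n$ iterations [3]. It does not ensure convergence on general functions, as Powell [4] showed for the HS method. Convergence was restored by the truncations of Gilbert and Nocedal [5], Dai and Liao [6], and Hager and Zhang [7]. Zhang [8] safeguarded a three-term HS method by a curvature threshold, which can interrupt the method even on a quadratic. Seeking a more efficient safeguard, Cheng and Zhang [9] used

$$d_k=-g_k+\beta_kv_k,\qquad v_k=d_{k-1}-\frac{g_k^Td_{k-1}}{g_k^Ty_{k-1}}\,y_{k-1}, \tag{1.6}$$

with $\beta_k=\max\{\beta_k^{\rm HS},0\}$, and restarted when $|g_k^Ty_{k-1}|<c\|g_k\|^2$. For $c\le1$ this preserves quadratic termination. They obtained $\liminf\|g_k\|=0$ for strong Wolfe steps and bounded level sets. This leads to our question: how good a guarantee can be bought by a safeguard that never interferes with quadratics?

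Let $N_\varepsilon$ be the first index with $\|g_k\|\le\varepsilon$. Steepest descent has $N_\varepsilon=O(\varepsilon^{-2})$, which is optimal for Lipschitz gradients [10, 11]. With more smoothness, accelerated methods do better [12, 13]. Complexity bounds are known for some restarted conjugate gradient methods [14, 15]. Neumaier, Kimiaei, and Azmi [16] combine an $O(\varepsilon^{-2})$ bound with finite termination, using restarts and their own line search. On convex functions, Karimi and Vavasis [17] reconcile linear conjugate gradients with optimal complexity by switching to accelerated steps.

On the negative side, Dai et al. [18] showed that truncated Polak–Ribière methods can fail without bounded level sets. Diao [19] gave strong Wolfe counterexamples for a class containing BFGS, L-BFGS, and HS. Slow strongly convex examples appear in [20, 21], and in [21] one function forces a class of subspace methods onto a common trajectory. We know of no earlier nonconvex lower bound beyond $\varepsilon^{-2}$ that follows from quadratic termination alone.

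Our results concern the class of deterministic methods defined in Section 2.

(i) In sufficiently high dimension, every method with quadratic termination can need $\Omega(\varepsilon^{-2(p+1)/p})$ strong Wolfe steps when the first $p$ derivatives are Lipschitz. This is the square of the optimal complexity of $p$th-order methods [11], and it is worse than steepest descent for every $p$.

(ii) For dimension-independent formulas of memory $m$, dimension $m+2$ suffices. For (1.6) and the usual conjugate gradient formulas, this means three variables.

(iii) A new truncation of (1.6) keeps quadratic termination and attains the bound. It uses neither $p$ nor any Lipschitz constant.

(iv) With global line minimization in high dimension, a method with quadratic termination whose directions ignore function values can need exponentially many iterations.

As in [10, 11], the hard function depends on $\varepsilon$. Its level sets are bounded, but their diameter is not prescribed.

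Several ingredients are classical. The freedom to prescribe the scalars of a linear conjugate gradient run goes back to [1]. Hiding new gradients from previous directions is the resisting oracle technique [11, 22]. Building a function around a prescribed orbit follows [4, 10]. Capping $\beta_k$ by $\beta_k^{\rm FR}$ appears in [5, 23], and our first restart test is adapted from [9].

Section 2 proves the lower bounds. Section 3 presents the new method and its analysis. Section 4 treats global line minimization. No numerical experiments are reported.

## 2. Lower Complexity Bounds

A *method* on $R^n$ is a deterministic rule that maps a history $(x_j,f_j,g_j)_{j\le k}$ with $g_k\ne0$ to a direction $d_k$ with $g_k^Td_k<0$. It stops when $g_k=0$. There is no restriction on memory, and $d_k$ need not lie in the span of the gradients. For the lower bounds, the rule need only be defined on histories produced by exact line searches on strictly convex quadratics.

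Let $\Lambda\in(0,\infty]$, and let $\mathcal Q_\Lambda$ be the set of quadratics whose Hessian has all eigenvalues in $(0,\Lambda)$. A method *terminates on* $\mathcal Q_\Lambda$ if, for every such quadratic and every $x_0$, exact line searches give $g_k=0$ for some $k\le n$. Quadratic termination is the case $\Lambda=\infty$. Finite $\Lambda$ covers safeguards that use an estimate of the curvature.

**Assumption 2.1.** (i) $f(x_0)-\inf f\le\Delta$.

(ii) For $j=1,\ldots,p$, the derivative $D^jf$ is $L_j$-Lipschitz on $R^n$ in the operator norm.

Here $\Delta,L_1,\ldots,L_p$ are given positive numbers. The complexity will be governed by

$$\Phi=\min\left\{\frac{\Lambda\Delta}{\varepsilon^2},\ \min_{1\le j\le p}\left(\frac{\Delta L_j^{1/j}}{\varepsilon^{(j+1)/j}}\right)^2\right\}. \tag{2.1}$$

We first show that termination leaves a method little freedom.

**Lemma 2.2.** *Suppose that a method terminates on $\mathcal Q_\Lambda$. On every quadratic in $\mathcal Q_\Lambda$, its directions under exact line search are mutually conjugate.*

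*Proof.* Let $A$ be the Hessian, and suppose that $d_k$ is the first direction that is not conjugate to its predecessors. Put $V_j=\operatorname{span}\{d_0,\ldots,d_{j-1}\}$. Let $\bar x_j$ minimize the quadratic on $x_0+V_j$, and let $\bar g_j$ be the gradient there. Then $x_k=\bar x_k$, $\dim V_k=k$, and $\bar g_k=g_k\ne0$. In particular, $k<n$ and $d_k\notin V_k$.

Keep $x_0,f_0,g_0$ fixed. Adding to $A$ a small symmetric matrix $E$ with $EV_j=\{0\}$ keeps the quadratic in $\mathcal Q_\Lambda$. It changes neither values nor gradients on $x_0+V_j$, so it preserves the run up to and including $d_j$. We choose such perturbations successively for $j=k,\ldots,n-1$ so that:

(a) $\bar g_{j+1}\ne0$, unless $V_{j+1}=R^n$;

(b) $x_{j+1}\ne\bar x_{j+1}$, unless $\dim V_{j+1}\le j$.

If $d_j\in V_j$, then (a) is inherited and (b) is automatic. Otherwise write $d_j=w+v$, where $v\in V_j$, $w\notin V_j$, and $Aw\perp V_j$. As $E$ varies, $h=(A+E)w$ fills a neighborhood of $Aw$ in $V_j^\perp$. Moreover,

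$$\bar x_{j+1}=\bar x_j+\lambda w,\qquad \bar g_{j+1}=\bar g_j+\lambda h,\qquad \lambda=-\frac{\bar g_j^Tw}{w^Th}. \tag{2.2}$$

We have $\bar g_j\neq0$, since $V_j\ne R^n$. If $V_{j+1}\ne R^n$, then $\dim V_j^\perp\ge2$, and (a) holds whenever $h$ is not parallel to $\bar g_j$.

For (b), we may assume $\dim V_j=j$. The equality $x_{j+1}=\bar x_{j+1}$ requires $\alpha_j=\lambda$ and

$$x_j-\bar x_j+\lambda v=0. \tag{2.3}$$

For $j=k$ this is impossible, because $x_k=\bar x_k$, $v\ne0$, and $\bar g_k^Tw=g_k^Td_k<0$. For $j>k$, the previous instance of (b) gives $x_j\ne\bar x_j$. Then (2.3) holds for at most one value of $\lambda$, which is nonzero. This confines $h$ to an affine hyperplane of $V_j^\perp$. Hence almost every admissible $h$ gives both (a) and (b).

Together, (a) and (b) imply $g_{j+1}\ne0$. The final quadratic therefore has $g_0,\ldots,g_n\ne0$, a contradiction. □

Next, we feed the method mutually orthogonal gradients of equal norm.

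**Lemma 2.3.** *Suppose that a method terminates on $\mathcal Q_\Lambda$, and let $n\ge2K+2$. Let $\gamma,t_0,\ldots,t_{K-1}>0$ satisfy $4\gamma^2<\Lambda t_k$. Given $x_0$, there are orthonormal vectors $e_0,\ldots,e_K,\bar e$ and points $x_1,\ldots,x_K$ with the following property. For each $k<K$, the history*

$$\Big(x_j,\ f_j=-\tfrac12\sum_{i<j}t_i,\ g_j=\gamma e_j\Big)_{j\le k} \tag{2.4}$$

*produces a direction that is a positive multiple of $s_k=x_{k+1}-x_k$, and*

$$\bar e^Ts_k=0,\qquad g_j^Ts_k=\begin{cases}-t_k,&j\le k,\\0,&k<j\le K.\end{cases} \tag{2.5}$$

*Proof.* Choose any unit vector $e_0$. Suppose that the history has been constructed up to index $k<K$, and that the second relation in (2.5) holds for the vectors chosen so far. Then $s_i^Ty_i=t_i$ and $s_i^Ty_j=0$ for distinct $i,j<k$. Define

$$A=\sum_{i<k}\frac{y_iy_i^T}{t_i}+\eta P,$$

where $\eta>0$ and $P$ is the orthogonal projector onto $\{s_0,\ldots,s_{k-1}\}^\perp$. Then $As_i=y_i$. If $x^TAx=0$, then $x$ is a combination of the $s_i$ orthogonal to every $y_i$, so $x=0$. Also $\sum_i(y_i^Tx)^2\le4\gamma^2\|x\|^2$. Thus the eigenvalues of $A$ lie in $(0,\Lambda)$ for small $\eta$.

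The quadratic $g_0^T(x-x_0)+\frac12(x-x_0)^TA(x-x_0)$ has gradient $g_j$ at $x_j$. Its change along $s_i$ is $(g_i+g_{i+1})^Ts_i/2=-t_i/2$. Each step is exact, because $g_{i+1}^Ts_i=0$. Hence (2.4) is the run of the method on this quadratic.

By Lemma 2.2, $d_k^Ty_i=0$ for $i<k$. Consequently $g_j^Td_k=g_k^Td_k<0$ for all $j\le k$. Let $s_k$ be the positive multiple of $d_k$ with $g_k^Ts_k=-t_k$. Choose a unit vector $e_{k+1}$ orthogonal to $e_0,\ldots,e_k,s_0,\ldots,s_k$. At the end, choose $\bar e$ orthogonal to all $2K+1$ vectors $e_j$ and $s_i$. □

The slope along the $k$th line of this history is at most $\gamma/\sqrt{k+1}$ in absolute value. A convex function would need a long step, or a large Hessian, to turn its gradient through a right angle along such a line. The next lemma shows that a nonconvex function needs neither.

**Lemma 2.4.** *Let $K\ge1$, let $e_0,\ldots,e_K\in R^n$ be unit vectors, and let $\Pi$ be the orthogonal projector onto their span. Put*

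$$a_k=\frac1{\sqrt{k+1}},\quad w_k=-a_k\sum_{j\le k}e_j,\quad z_k=\sum_{j<k}w_j,\quad \varphi_k=-\frac12\sum_{j<k}a_j. \tag{2.6}$$

*Suppose that*

$$e_k^Tw_{k-1}=0,\qquad e_k^Tz_k\le0\qquad(1\le k\le K). \tag{2.7}$$

*Let $\bar e$ be either zero or a unit vector with $\Pi\bar e=0$. For every $R>0$ there is a coercive $F\in C^\infty(R^n)$ with the following properties.*

(i) *$F(0)=0$, $F\ge-5\sqrt K$, and $\|D^jF\|\le C_j$ for $j\ge1$, where $C_j$ depends only on $j$.*

(ii) *Let $\|x\|<R$ and $\bar e^Tx=0$. If $\Pi x=z_k$, then $\nabla F(x)=e_k$. If $\Pi x=z_k+\lambda w_k$ with $k<K$ and $0\le\lambda\le9/8$, then*

$$F(x)=\varphi_k-a_k\big(\lambda-\lambda^2/2\big). \tag{2.8}$$

(iii) *If $\bar e\ne0$, then $\|\nabla F(x)\|>1/2$ whenever $\bar e^Tx=0$.*

*Proof.* Fix a nondecreasing $C^\infty$ function $\Theta$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. Outside any fixed ball about the origin, each derivative of the Euclidean norm is bounded independently of $n$. We proceed in four steps.

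*Step 1. The path moves outward.* By (2.7), $\|w_k\|=1$ and $e_k^Tw_k=-a_k$. Also

$$\frac{w_k^Tz_k}{a_k}\ge\frac{w_{k-1}^Tz_k}{a_{k-1}}=\frac{w_{k-1}^Tz_{k-1}}{a_{k-1}}+\sqrt k.$$

Writing $r_k=\|z_k\|\le k$, we get

$$w_k^Tz_k\ge\sum_{j=1}^k\sqrt{\frac j{k+1}}\ge\sum_{j=1}^k\frac j{k+1}=\frac k2\ge\frac{r_k}2.$$

Therefore $r_{k+1}^2\ge r_k^2+r_k+1$, and

$$1/2\le r_{k+1}-r_k\le1. \tag{2.9}$$

The norm increases along the segment $[z_k,z_{k+1}]$, so this segment lies in the shell $r_k\le\|x\|\le r_{k+1}$.

*Step 2. Local models.* Set $H_0=I$. For $k\ge1$, set $\kappa_k=a_k/a_{k-1}$ and

$$H_k=a_{k-1}w_{k-1}w_{k-1}^T+\frac{a_k}{1+\kappa_k}e_ke_k^T.$$

Then $0\preceq H_k\preceq I$. Since $w_k=\kappa_kw_{k-1}-a_ke_k$ and $a_k^2=1-\kappa_k^2$,

$$w_{k-1}^TH_kw_{k-1}=a_{k-1},\qquad w_k^TH_kw_k=a_k\kappa_k+a_k(1-\kappa_k)=a_k. \tag{2.10}$$

Also $w_0^TH_0w_0=a_0$. Define

$$F_k(z_k+h)=\varphi_k+\big(1-\Theta(\|h\|-2)\big)\big(e_k^Th+\tfrac12h^TH_kh\big).$$

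The functions $F_k-\varphi_k$ and their derivatives of each order are bounded uniformly in $k$ and $n$, and $F_k\ge\varphi_k-3$. By (2.10), both $F_k$ and $F_{k+1}$ take the value (2.8) at $z_k+\lambda w_k$ for $0\le\lambda\le9/8$.

*Step 3. Gluing across the shells.* Put

$$G(x)=F_0(x)+\sum_{k<K}\Theta\left(\frac{\|x\|-r_k}{r_{k+1}-r_k}\right)\big(F_{k+1}(x)-F_k(x)\big).$$

On the $k$th shell, $G$ is a convex combination of $F_k$ and $F_{k+1}$. It equals $F_k$ within distance $1/6$ of the sphere $\|x\|=r_k$, and it equals $F_K$ outside the last shell. Since $|\varphi_{k+1}-\varphi_k|\le1/2$, (2.9) bounds each derivative of $G$ of positive order independently of $K$ and $n$. Moreover, $G\ge\varphi_K-3\ge-\sqrt K-3$.

By Steps 1 and 2, $G(z_k+\lambda w_k)$ equals (2.8) for $0\le\lambda\le9/8$. The balls $B_k$ of radius $1/8$ about the $z_k$ are disjoint. On $B_k$,

$$\nabla G(x)=e_k+H_k(x-z_k),\qquad e_k^T\nabla G(x)\ge7/8. \tag{2.11}$$

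*Step 4. Completion.* The function $\chi(x)=\prod_k\Theta(8\|x-z_k\|)$ vanishes near every $z_k$ and equals $1$ outside the balls $B_k$. Near any point, at most one factor differs from $1$. Define

$$F(x)=G(\Pi x)+\chi(\Pi x)\sin(\bar e^Tx)+W_R(x),\qquad W_R(x)=\frac14\int_0^{\|x\|}\Theta(r-R)\,dr. \tag{2.12}$$

This function is coercive and satisfies (i) and (ii).

For (iii), let $\bar e^Tx=0$. If $\Pi x$ is outside all the balls, then $\bar e^T\nabla F(x)=1$. If $\Pi x\in B_k$, then (2.11) gives $e_k^T\nabla F(x)\ge7/8-1/4>1/2$. □

We can now prove the main lower bound.

**Theorem 2.5.** *There is $c_p>0$, depending only on $p$, with the following property. Let $K$ be an integer with $1\le K\le c_p\Phi$, let $n\ge2K+2$, and consider any method on $R^n$ that terminates on $\mathcal Q_\Lambda$. For every $x_0$ there is a coercive $C^\infty$ function satisfying Assumption 2.1 such that, when each step is the first local minimizer along its ray,*

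$$\|g_k\|=2\varepsilon\qquad(0\le k\le K). \tag{2.13}$$

*These $K$ steps satisfy the strong Wolfe conditions for all admissible $\delta$ and $\sigma$. Moreover, $\|\nabla f\|>\varepsilon$ throughout*

$$x_0+\operatorname{span}\{g_0,\ldots,g_K,d_0,\ldots,d_{K-1}\}. \tag{2.14}$$

*Proof.* Let $C=\max\{1,2C_2,\ldots,2C_{p+1}\}$ and $c_p=(10C)^{-2}$. Put

$$\gamma=2\varepsilon,\qquad \ell=C\max\Big\{\sqrt{\Delta/\Lambda},\ \max_{j\le p}(\varepsilon/L_j)^{1/j}\Big\},\qquad t_k=\gamma\ell a_k. \tag{2.15}$$

Then $\Phi=(C\Delta/(\varepsilon\ell))^2$, so the bound on $K$ reads

$$5\gamma\ell\sqrt K\le\Delta. \tag{2.16}$$

For $k<K$ it follows that $4\gamma^2/t_k\le4\gamma\sqrt K/\ell<\Delta/\ell^2\le\Lambda$. Hence Lemma 2.3 applies. Its orthonormal vectors satisfy (2.7), and (2.5) gives

$$\Pi s_k=\ell w_k,\qquad \Pi(x_k-x_0)=\ell z_k.$$

Choose $R$ so large that all segments $x_k+[0,9/8]s_k$ lie within distance less than $\ell R$ of $x_0$. With $F$ from Lemma 2.4, set

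$$f(x)=\gamma\ell\,F\big((x-x_0)/\ell\big). \tag{2.17}$$

By (2.16), $f(x_0)-\inf f\le\Delta$. By (2.15), $\|D^{j+1}f\|\le2\varepsilon C_{j+1}\ell^{-j}\le L_j$ for $j\le p$. Thus Assumption 2.1 holds.

Lemma 2.4(ii) shows that $f$ interpolates the history (2.4) and that

$$f(x_k+\lambda s_k)=f_k-t_k(\lambda-\lambda^2/2),\qquad0\le\lambda\le9/8.$$

So $x_{k+1}$ is the first local minimizer on the ray. By induction, the method generates this history on $f$, which proves (2.13). Since $f_{k+1}=f_k+g_k^Ts_k/2$ and $g_{k+1}^Ts_k=0$, conditions (1.4) and (1.5) hold. The last assertion follows from Lemma 2.4(iii). □

By (2.14), no averaging or extrapolation of the iterates can repair the method.

For the usual formulas, high dimension is unnecessary. Given $m\ge1$, let the *window* $\mathcal W_k$ consist of $g_{k-m},\ldots,g_k,d_{k-m},\ldots,d_{k-1}$, with negative indices omitted. A *formula of memory $m$* takes $d_k$ to be a linear combination of these vectors. Its coefficients may be arbitrary functions of $f_0,\ldots,f_k$, of $\alpha_0,\ldots,\alpha_{k-1}$, and of the Gram matrices of $\mathcal W_0,\ldots,\mathcal W_k$. The same functions must be used in every dimension.

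The formulas in (1.3) and [5–7, 9] have memory one, and L-BFGS with $m$ pairs and a scalar initial matrix has memory $m$. Restarts whose period depends on $n$ are covered by Theorem 2.5, but not by the next result.

**Theorem 2.6.** *Let $1\le K\le c_p\Phi$, $n\ge m+2$, and $x_0\in R^n$. There are a coercive $C^\infty$ function on $R^n$ satisfying Assumption 2.1 and points $x_1,\ldots,x_K$ satisfying* (2.13) *with the following property. Every formula of memory $m$ that terminates on $\mathcal Q_\Lambda$ in all dimensions generates these points when each step is the first local minimizer. These steps satisfy* (1.4) *and* (1.5).

*Proof.* Choose any unit vector $e_0$. For $k\ge1$, choose a unit vector $e_k$ orthogonal to $w_{k-1}$ and to $e_{k-m},\ldots,e_{k-1}$. This imposes at most $m+1$ linear conditions. Choose its sign so that $e_k^Tz_k\le0$. Then (2.7) holds. Define $f$ by (2.15) and (2.17), with $\bar e=0$ and $R=K+1$, and put $x_k=x_0+\ell z_k$.

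Write $b_i=w_i/a_i=-(e_0+\cdots+e_i)$. Since $e_j\perp b_{j-1}$, and $e_j\perp e_l$ for $0<|j-l|\le m$, we have for $|i-j|\le m$

$$e_j^Tb_i=\begin{cases}-1,&j\le i,\\0,&j>i,\end{cases}\qquad b_i^Tb_j=1+\min\{i,j\}. \tag{2.18}$$

Thus all inner products within a window are the same as if $e_0,\ldots,e_K$ were orthonormal.

Fix a formula, and denote by primes its run from Theorem 2.5 in dimension $2K+2$. Its directions lie in the span of its gradients. Hence (2.5) gives $s_k'=\ell w_k'$ and $d_k'=\lambda_kb_k'$ with $\lambda_k>0$.

We claim that $d_k=\lambda_kb_k$ on $f$. Suppose that this holds before iteration $k$. By Lemma 2.4(ii), the run has reached $x_k$, and the two runs have the same function values and step lengths so far. By (2.18), their windows have the same Gram matrices. The formula therefore chooses the same coefficients in both runs.

Now $b_k=b_{k-1}-e_k$, with $b_{-1}=0$, is a combination of window vectors. So $d_k-\lambda_kb_k$ and $d_k'-\lambda_kb_k'$ are the same combination of their respective windows, and they have equal norms. The second is zero, which proves the claim. The remaining assertions follow as in Theorem 2.5. □

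**Remark 2.7.** These theorems limit what the Wolfe conditions, or the first-minimizer rule, can guarantee. A particular line search routine may return other steps. Methods that use gradients at rejected trial points, or that search a second line in each iteration, are outside the class. For example, comparing every conjugate gradient step with a steepest descent step gives $O(\varepsilon^{-2})$ iterations, but doubles the number of line searches on quadratics.

## 3. Global Convergence Analysis of a New Truncated Method

We now show that the family (1.6) contains an optimal method. Fix $c\in(0,1)$ and $\Lambda\in(0,\infty]$. Call an index $k\ge1$ *regular* if

$$g_k^Tg_{k-1}\le(1-c)\|g_k\|\min\{\|g_k\|,\|g_{k-1}\|\}, \tag{3.1}$$

$$c\,|g_k^Td_{k-1}|\,\|y_{k-1}\|\le\|g_k\|\,d_{k-1}^Ty_{k-1}, \tag{3.2}$$

$$\|g_k\|^2\le\Lambda\alpha_{k-1}\|g_{k-1}\|^2. \tag{3.3}$$

The last test is absent in the main case $\Lambda=\infty$. With $v_k$ from (1.6), define

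$$d_k=\begin{cases}-g_k+\beta_kv_k,&\text{if $k$ is regular},\\-g_k,&\text{otherwise},\end{cases}\qquad \beta_k=\min\left\{\beta_k^{\rm HS},\ \beta_k^{\rm FR}\frac{\|d_{k-1}\|}{\|v_k\|}\right\}. \tag{3.4}$$

If $v_k=0$, the second entry of the minimum is $+\infty$. We refer to (1.2) with these directions as the method (3.4). Put

$$u_k=d_k/\|g_k\|^2,\qquad t_k=\alpha_k\|g_k\|^2,\qquad\omega=\arccos(1-c),$$

so that $s_k=t_ku_k$.

**Lemma 3.1.** *The method* (3.4) *terminates on $\mathcal Q_\Lambda$. For any positive step lengths it is well defined, $g_k^Td_k=-\|g_k\|^2$, and*

$$\|u_k\|^2\le\|u_{k-1}\|^2+\|g_k\|^{-2}. \tag{3.5}$$

*If $k$ is regular, then the angle between $g_k$ and $g_{k-1}$ is at least $\omega$, and*

$$\|y_{k-1}\|\ge c\|g_k\|,\qquad u_k=\tau_ku_{k-1}+h_k,\quad\tau_k>0,\quad\|h_k\|\le\frac2{c\|g_k\|}. \tag{3.6}$$

*Proof.* We argue by induction, and only regular indices need attention. Test (3.1) gives the angle bound and $g_k^Ty_{k-1}\ge c\|g_k\|^2$. The first inequality of (3.6) follows.

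If $g_k^Td_{k-1}=0$, then $d_{k-1}^Ty_{k-1}=\|g_{k-1}\|^2>0$. Otherwise (3.2) gives $d_{k-1}^Ty_{k-1}>0$. Hence $\beta_k$ is well defined and positive. Since $g_k^Tv_k=0$, we obtain $g_k^Td_k=-\|g_k\|^2$ and

$$\|d_k\|^2=\|g_k\|^2+\beta_k^2\|v_k\|^2\le\|g_k\|^2+(\beta_k^{\rm FR})^2\|d_{k-1}\|^2,$$

which is (3.5). With $\tau_k=\beta_k/\beta_k^{\rm FR}$, the inequality $\beta_k\le\beta_k^{\rm HS}$ and (3.2) give

$$\|g_k\|^2\|h_k\|\le\|g_k\|+\frac{|g_k^Td_{k-1}|\,\|y_{k-1}\|}{d_{k-1}^Ty_{k-1}}\le\frac2c\|g_k\|.$$

Finally, consider exact line searches on a quadratic in $\mathcal Q_\Lambda$. If the previous directions are those of linear conjugate gradients, then $g_k$ is orthogonal to $g_{k-1}$ and $d_{k-1}$. Tests (3.1) and (3.2) hold. So does (3.3), because $\|g_k\|^2\le\|y_{k-1}\|^2\le\Lambda s_{k-1}^Ty_{k-1}=\Lambda t_{k-1}$. Moreover, $v_k=d_{k-1}$ and $\beta_k=\beta_k^{\rm HS}=\beta_k^{\rm FR}$. Thus the method coincides with linear conjugate gradients. □

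The next lemma is the counterpart of Lemma 2.4. Along a short and almost straight path, a smooth gradient is nearly polynomial, and a polynomial cannot keep turning.

**Lemma 3.2.** *There are an integer $J\ge1$ and a number $\eta>0$, depending only on $p$ and $c$, with the following property. Suppose that Assumption 2.1(ii) holds, that $k+1,\ldots,k+J$ are regular, and that $\|g_l\|>\varepsilon$ for $k\le l\le k+J$. Then*

$$\sum_{l=k}^{k+J-1}t_l\ge\frac{\eta\varepsilon^2}{L_1}\qquad\text{or}\qquad\sum_{l=k}^{k+J-1}\|s_l\|\ge\eta\ell_*,\quad\text{where }\ell_*=\max_{j\le p}\Big(\frac\varepsilon{L_j}\Big)^{1/j}. \tag{3.7}$$

*Proof.* Set

$$J=\lfloor2\pi p/\omega\rfloor+1,\qquad B=\frac{2^J}c,\qquad\eta=\min\left\{\frac{c^2}3,\ \frac cB,\ \frac{\sin(\omega/4)}{B+2}\right\}.$$

Suppose that both inequalities in (3.7) fail.

*Step 1. The path is almost straight.* For $k\le l<k+J$, (3.6) gives $\|s_l\|\ge\|y_l\|/L_1\ge c\varepsilon/L_1$. Hence

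$$\|u_l\|=\|s_l\|/t_l\ge c/(\eta\varepsilon). \tag{3.8}$$

For $k<l<k+J$, (3.5) and (3.6) yield $\tau_l\|u_{l-1}\|\le\|u_{l-1}\|+3/(c\varepsilon)$. Thus $\tau_l\le1+3\eta/c^2\le2$.

Put $\mu_k=1$ and $\mu_l=\tau_{k+1}\cdots\tau_l$. Iterating (3.6), and then using (3.8), we get

$$\|u_l-\mu_lu_k\|\le B/\varepsilon,\qquad\mu_l\|u_k\|\le2\|u_l\|\qquad(k\le l<k+J).$$

Let $u=u_k/\|u_k\|$ and $\xi_l=\sum_{i=k}^{l-1}t_i\mu_i\|u_k\|$. Then

$$0=\xi_k<\cdots<\xi_{k+J}\le2\eta\ell_*,\qquad\|x_l-x_k-\xi_lu\|\le\frac{B\eta\varepsilon}{L_1}\quad(k\le l\le k+J). \tag{3.9}$$

*Step 2. The gradient is almost polynomial.* Let $j$ attain the maximum defining $\ell_*$. Let $P(\xi)$ be the Taylor polynomial of degree at most $j-1$ of $\nabla f(x_k+\xi u)$ at zero. By (3.9) and $2\eta\le1$,

$$\|g_l-P(\xi_l)\|\le B\eta\varepsilon+L_j(2\eta\ell_*)^j\le(B+2)\eta\varepsilon\le\varepsilon\sin(\omega/4).$$

So $P(\xi_l)$ is nonzero and makes an angle at most $\omega/4$ with $g_l$. By Lemma 3.1, consecutive vectors $P(\xi_l)$ make an angle at least $\omega/2$.

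*Step 3. Counting sign changes.* We use the classical random hyperplane argument. For a standard Gaussian vector $\zeta$ and nonzero vectors $a,b$, the probability that $\zeta^Ta$ and $\zeta^Tb$ have opposite signs is the angle between $a$ and $b$ divided by $\pi$. The expected number of sign changes in

$$\zeta^TP(\xi_k),\ \ldots,\ \zeta^TP(\xi_{k+J})$$

is therefore at least $J\omega/(2\pi)>p$. But the $\xi_l$ increase, and a polynomial of degree at most $j-1$ has at most $j-1<p$ sign changes. This is a contradiction. □

The line search enters only through (1.4) and the standard estimate

$$f_k-f_{k+1}\ge b\|g_k\|^2/L_1\qquad\text{when }d_k=-g_k. \tag{3.10}$$

For Wolfe steps, $\alpha_k\ge(1-\sigma)/L_1$ in this case, so $b=\delta(1-\sigma)$. For Armijo steps, (1.4) holds whenever $\alpha_k\le2(1-\delta)/L_1$, so $b=\delta\min\{\bar\alpha L_1,\,2\rho(1-\delta)\}$.

**Theorem 3.3.** *Suppose that Assumption 2.1 holds. With Wolfe or Armijo steps, the method* (3.4) *satisfies*

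$$N_\varepsilon\le C\left(1+\frac{L_1\Delta}{\varepsilon^2}+\Phi\right)\qquad\text{for every }\varepsilon>0, \tag{3.11}$$

*where $C$ depends only on $p,c,\delta,b$. In particular, the method either stops at a stationary point or has $\liminf\|g_k\|=0$.*

*Proof.* Suppose that $\|g_k\|>\varepsilon$ for all $k<N$, where $N\ge J+1$. By (3.5), $\|u_k\|\le\sqrt N/\varepsilon$ for $k<N$. Therefore

$$t_k\ge\varepsilon\|s_k\|/\sqrt N. \tag{3.12}$$

The set $\{0,\ldots,N-1\}$ contains at least $N/(2J+2)$ disjoint blocks $\{k,\ldots,k+J\}$. If one of $k+1,\ldots,k+J$ is not regular, then (3.10) shows that the steps of the block decrease $f$ by at least $b\varepsilon^2/L_1$. Otherwise (1.4), Lemma 3.2, and (3.12) give a decrease of at least

$$\delta\sum_{l=k}^{k+J-1}t_l\ge\delta\eta\min\left\{\frac{\varepsilon^2}{L_1},\ \frac{\varepsilon\ell_*}{\sqrt N}\right\}.$$

Summing over the blocks, we obtain

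$$\frac{\min\{b,\delta\eta\}}{2J+2}\,\min\left\{\frac{N\varepsilon^2}{L_1},\ \varepsilon\ell_*\sqrt N\right\}\le\Delta.$$

Hence $N\le C\big(L_1\Delta/\varepsilon^2+(\Delta/(\varepsilon\ell_*))^2\big)$.

If $\Lambda<\infty$ and $k+1$ is regular, then (3.3) also gives $f_k-f_{k+1}\ge\delta\varepsilon^2/\Lambda$. The same summation yields $N\le C(L_1+\Lambda)\Delta/\varepsilon^2$. Taking the smaller bound proves (3.11). □

For $\Lambda\ge L_1$ and small $\varepsilon$, the term $\Phi$ dominates (3.11). The upper and lower bounds then agree up to constants, including their dependence on $\Delta$, $\Lambda$, and the $L_j$. We record two consequences for $\Lambda=\infty$.

**Corollary 3.4.** *Fix $\delta$ and $\sigma$. Consider methods with quadratic termination, and take the worst case over Assumption 2.1 and over all strong Wolfe steps.*

(i) *Fix $p,\Delta,L_1,\ldots,L_p$. As $\varepsilon\to0$, the best bound on $N_\varepsilon$ that is valid in all dimensions is*

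$$\Theta\big(\Delta^2L_p^{2/p}\varepsilon^{-2(p+1)/p}\big).$$

(ii) *Let $p=1$ and $n\ge4$. The best constant $M_n$ for which some method on $R^n$ satisfies $N_\varepsilon\le1+M_nL_1\Delta/\varepsilon^2$, for all $L_1,\Delta,\varepsilon$, is $\Theta(\sqrt n)$.*

*Proof.* For small $\varepsilon$, the minimum in (2.1) is attained at $j=p$. So (i) follows from Theorems 2.5 and 3.3.

For (ii), take $K=\lfloor n/2\rfloor-1$, and choose $\varepsilon$ with $c_1(L_1\Delta/\varepsilon^2)^2=K$. Theorem 2.5 gives

$$N_\varepsilon\ge1+K=1+\sqrt{c_1K}\,L_1\Delta/\varepsilon^2.$$

Conversely, modify (3.4) by declaring every multiple of $n$ not regular. Quadratic termination is preserved, and (3.5) now gives $\|u_k\|\le\sqrt n/\varepsilon$ for $k<N_\varepsilon$. Let $1\le k<N_\varepsilon$. Either (3.10) applies at $k$, or (3.6) gives $\|s_{k-1}\|\ge c\varepsilon/L_1$ and hence

$$f_{k-1}-f_k\ge\frac{\delta c\varepsilon^2}{L_1\sqrt n}.$$

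Summing over $k$ counts each decrease at most twice, which proves the upper bound. □

## 4. Global Line Minimization

One might hope to escape Theorem 2.5 by minimizing $f$ over the whole search ray. For the classical formulas, the worst case is then far worse. Say that a method *ignores function values* if $d_k$ depends only on $(x_j,g_j)_{j\le k}$. The directions in [5–7, 9], those of BFGS, and (3.4) are of this kind.

**Theorem 4.1.** *Let every step be a global minimizer of $f$ along its ray.*

(i) *There is $c_p'>0$, depending only on $p$, with the following property. Suppose that $K\ge1$, $n\ge2K+2$, and*

$$2+\ln K\le c_p'\,\varepsilon^{-2}\min_{j\le p}(L_j\Delta^j)^{2/(j+1)}. \tag{4.1}$$

*Then every method on $R^n$ that has quadratic termination and ignores function values has $N_\varepsilon>K$ on some coercive $C^\infty$ function satisfying Assumption 2.1.*

(ii) *Under Assumption 2.1, the method* (3.4) *has $N_\varepsilon\le\exp(2L_1\Delta/\varepsilon^2)$, provided that the line minimizers exist.*

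*Proof.* (i) Put $r=C\max_{j\le p}(\Delta/L_j)^{1/(j+1)}$ and $\nu=2\varepsilon r/\Delta$, where $C$ will depend only on $p$. With $c_p'=(2C)^{-2}$, condition (4.1) reads $\nu^2(2+\ln K)\le1$.

Apply Lemma 2.3 with $\Lambda=\infty$, $\gamma=2\varepsilon$, and $t_k=4\gamma r$. Let $\Pi$ project onto the span of $e_0,\ldots,e_K$, and now write $z_k=\Pi(x_k-x_0)/r$. By (2.5), $z_{k+1}=z_k-4(e_0+\cdots+e_k)$. Define

$$A_k=1+\nu^2\sum_{i=1}^k\frac1i,\qquad q_k=z_k-\frac\nu{2A_k}e_k,\qquad\psi(s)=(1-s)(1-\Theta(s)),$$

$$F(x)=-\sum_{k=0}^KA_k\,\psi\big(\|\Pi x-q_k\|^2\big)+W_R(x).$$

Here $W_R$ is as in (2.12), with $R>\max_k\|x_k-x_0\|/r$.

We have $1\le A_k\le2$ and $\|z_k-q_k\|\le1/2$. As a function of $\Pi x$, the $k$th term is a well supported within distance $3/2$ of $z_k$. Since $e_0^Tz_k=-4k$, the wells are disjoint. Thus each derivative of $F$ of positive order is bounded independently of $K$ and $n$. At $(x_k-x_0)/r$, the gradient of $F$ is $\nu e_k$ and its value is

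$$\phi_k=-A_k+\frac{\nu^2}{4A_k}<0.$$

Also $F(0)-\inf F\le\phi_0+A_K\le\nu^2(2+\ln K)\le1$. For $C$ large enough, $f(x)=\Delta F((x-x_0)/r)$ therefore satisfies Assumption 2.1, and $\nabla f(x_k)=2\varepsilon e_k$.

The projected ray from $z_k$ through $z_{k+1}$ stays at distance at least $4$ from every other $z_j$. For $j<k$ this is seen in the coordinate $e_0$, and for $j\ge k+2$ in the coordinate $e_{j-1}$. So the ray meets only two wells.

In well $k+1$, its unique minimizer is $z_{k+1}$, because $e_{k+1}$ is orthogonal to the ray. In well $k$, its squared distance from $q_k$ is at least $(\nu/(2A_k))^2k/(k+1)$. The values there are at least

$$\phi_k-\frac{\nu^2}{4A_k(k+1)}>\phi_k-\frac{\nu^2}{k+1}\ge\phi_{k+1}.$$

The term $W_R$ is nonnegative and vanishes at the iterates. Hence $x_{k+1}$ is the unique global minimizer on the ray. Because the method ignores function values, it generates $x_0,\ldots,x_K$ on $f$.

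(ii) This is Zoutendijk's argument for the FR method; see [3, 4]. For $k<N_\varepsilon$, the Lipschitz condition and (3.5) give

$$f_k-f_{k+1}\ge\frac{(g_k^Td_k)^2}{2L_1\|d_k\|^2}=\frac1{2L_1\|u_k\|^2}\ge\frac{\varepsilon^2}{2L_1(k+1)}.$$

Summation yields $\ln(N_\varepsilon+1)\le2L_1\Delta/\varepsilon^2$. □

**Remark 4.2.** One comparison of function values removes the exponential growth. Add to (3.1)–(3.3) the requirement that step $k-1$ satisfied (1.4). This always holds for exact steps on quadratics. Apart from monotonicity and (3.10), the proof of Theorem 3.3 uses (1.4) only at steps followed by a regular index. First local minimizers and global minimizers, when they exist, decrease $f$ and satisfy (3.10) with $b=1/2$. The modified method therefore satisfies (3.11) with either exact line search. In particular, Theorem 2.5 is also sharp for the first-minimizer rule when $\Lambda\ge L_1$ and $\varepsilon$ is small.
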